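\documentclass{article}
\usepackage{times,fullpage,amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rrule}{Reduction Rule}

\newcommand{\prob}{\textsc{N-NCTD}}
\newcommand{\probplus}{\textsc{N-NCTD}$^+$}
\newcommand{\FPT}{\textsf{FPT}}
\newcommand{\Wone}{\textsf{W}[1]}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\td}{\mathtt{td}}
\newcommand{\tw}{\mathtt{tw}}

\title{Non-Clashing Teaching in Graphs:\\ A Short Proof of Fixed-Parameter Tractability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhore, Khazaliya, and Mc~Inerney [ICLR 2026] proved that computing the positive
non-clashing teaching dimension of a set of closed neighborhoods in a graph is
fixed-parameter tractable with respect to treedepth. Their proof rests on a pruning
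rule whose correctness takes a nested case analysis.

We give a short, self-contained proof from a greedy bound on the dimension and one
exchange lemma. The same argument works for treewidth, for which hardness was
expected. A separate argument extends their second algorithm, which allows negative
examples, from the vertex cover number to treedepth.
\end{abstract}

\section{Introduction}

In machine teaching, a teacher selects a few labeled examples from which a learner is
to recover a concept. \emph{Non-clashing teaching}~\cite{KSZ19,FKS23} uses as few
examples as is possible for a batch model that is collusion-free in the sense of
Goldman and Mathias~\cite{GM96}. Each concept $B$ of a class $\B\subseteq 2^V$ receives
a teaching set $T(B)\subseteq V$, and for distinct $B,B'\in\B$, the set
$T(B)\cup T(B')$ has to meet the symmetric difference $B\triangle B'$. The least
possible value of $\max_B|T(B)|$ is the \emph{non-clashing teaching dimension}
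$\mathrm{NCTD}(\B)$. Requiring $T(B)\subseteq B$ for all $B$ gives the \emph{positive}
dimension $\mathrm{NCTD}^+(\B)$.

Chalopin et al.~\cite{CCMR24} studied these dimensions for balls in graphs. Ganian et
al.~\cite{GKMR25} showed that, for sets of balls, computing the positive dimension is
fixed-parameter tractable (\FPT) with respect to vertex integrity, but \Wone-hard with
respect to pathwidth. Bhore, Khazaliya, and Mc~Inerney~\cite{BKM26} then turned to
closed neighborhoods, and thus to the following two problems.

\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
\probplus\ (resp.\ \prob)\\
\textbf{Input:} An $n$-vertex graph $G$, a class
$\B\subseteq\{N[v]\mid v\in V(G)\}$, and an integer $k\geq 1$.\\
\textbf{Question:} Does $\mathrm{NCTD}^+(\B)\leq k$ (resp.\ $\mathrm{NCTD}(\B)\leq k$) hold?
\end{minipage}}
\medskip

Their main algorithmic result is that \probplus\ is \FPT\ with respect to the treedepth
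$\td(G)$~\cite[Theorem~5]{BKM26}. The proof finds three isomorphic components with
matching teaching sets, moves examples from one of them into the other two, and
excludes new clashes by a nested case analysis. Repeating this on every level of a
decomposition shrinks the graph to a size bounded by a tower of exponentials. They also
show that \prob\ is \FPT\ with respect to the vertex cover
number~\cite[Theorem~7]{BKM26}, and they expect both problems to be \Wone-hard with
respect to the treewidth $\tw(G)$. Khazaliya and Kuske~\cite{KK26} have since studied
both problems in planar graphs. We know of no other proof of either \FPT\ result.

\subsection{Our Contributions}

In Section~\ref{sec:pos}, we reprove the treedepth theorem (Theorem~\ref{thm:main})
from first principles. The key observation is that a teaching map splits along a
separator into two parts, and neither part can tell apart vertices on the far side
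that have the same neighbors in the separator. It is therefore enough to keep
boundedly many candidates for each part. The proof needs no reduction rule, no
isomorphic components, and no moving of examples. It uses only the sizes of the
separators, so it also applies to treewidth (Corollary~\ref{cor:tw}).

Section~\ref{sec:neg} is a supplement that is not needed for the main theorem. It shows
that \prob\ is \FPT\ with respect to treedepth (Theorem~\ref{thm:neg}), which contains
the vertex cover result and answers a question of~\cite{BKM26}.
Table~\ref{tab} compares the results.

\begin{table}[h]
\centering
\caption{Structural parameterizations for closed neighborhoods.}\label{tab}
\smallskip
\begin{tabular}{l|cc|cc}
 & \multicolumn{2}{c|}{\probplus} & \multicolumn{2}{c}{\prob}\\
 & \cite{BKM26} & this paper & \cite{BKM26} & this paper\\\hline
Vertex cover & \FPT & \FPT\ (Th.~\ref{thm:main}) & \FPT & \FPT\ (Th.~\ref{thm:neg})\\
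Treedepth & \FPT & \FPT\ (Th.~\ref{thm:main}) & ? & \FPT\ (Th.~\ref{thm:neg})\\
Treewidth & ? & \FPT\ (Cor.~\ref{cor:tw}) & ? & ?
\end{tabular}
\end{table}

Several ingredients have precedents. Keeping one partial solution per signature is
standard dynamic programming~\cite[Chapter~7]{CFK15}. The closest instance that we know
is the algorithm of Chakraborty et al.~\cite{CFMT24} for \textsc{Locating-Dominating
Set}, which also records neighborhoods in a separator and pairs that remain to be
distinguished. The greedy procedure of Lemma~\ref{lem:greedy} alternates between
candidates and witnesses, as do the progressive algorithms of Fabia\'nski et
al.~\cite{FPST19}. For planar graphs, that lemma gives the bound $7$ of~\cite{BKM26},
which was improved to $4$ in~\cite{KK26}. Section~\ref{sec:neg} uses the established
method of deleting repeated subgraphs~\cite{GH15,GKMR25,BKM26}, and its count of pairs
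is adapted from~\cite[Lemma~9]{BKM26}.

\section{A Fixed-Parameter Algorithm for Positive Examples}\label{sec:pos}

We first fix some terminology. For each $B\in\B$, choose one vertex $v$ with $N[v]=B$,
and call the chosen vertices \emph{centers}. An \emph{arc} is a pair $(v,w)$ in which
$v$ is a center and $w\in N[v]$; possibly $w=v$. We view a positive teaching map as a
set $T$ of arcs, where the \emph{examples} of $v$ are the elements of
$T(v):=\{w\mid (v,w)\in T\}$. The set $T$ \emph{distinguishes} centers $u$ and $v$ if
$T(u)\cup T(v)$ meets $N[u]\triangle N[v]$. Thus, a union of two sets of arcs
distinguishes a pair exactly when at least one of the two sets does. A \emph{solution}
is a set of arcs that gives each center at most $k$ examples and distinguishes every
two distinct centers. The task is to decide whether a solution exists.

For $A\subseteq V(G)$, let $N(A)$ be the set of vertices outside $A$ with a neighbor in
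$A$. A \emph{treedepth decomposition} is a rooted forest on $V(G)$ in which every edge
of $G$ joins a vertex to one of its ancestors. Its \emph{height} is the largest number
of vertices on a root-to-leaf path, and $\td(G)$ is the least possible height. Let
$D_v$ consist of $v$ and its descendants, and call $\max_v|N(D_v)|$ the \emph{width} of
the decomposition. As $N(D_v)$ contains only proper ancestors of $v$, the width is
less than the height.

\begin{theorem}\label{thm:main}
Given a treedepth decomposition of width $b$, one can solve \probplus\ in
$2^{2^{\OO(b)}}\cdot n^{\OO(1)}$ time. In particular, \probplus\ is \FPT\ with respect
to $\td(G)$, even if no decomposition is given.
\end{theorem}

We first bound the dimension, then show that partial solutions can be exchanged across
a separator, and finally assemble a solution from the leaves upward.

\begin{lemma}\label{lem:greedy}
If $G$ has clique number $\omega$, then $\mathrm{NCTD}^+(\B)\leq 2\omega-1$.
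\end{lemma}

\begin{proof}
For each center $v$, start with $T(v):=\{v\}$. While some vertex $u$ satisfies
$T(v)\subseteq N[u]$ and $N[v]\not\subseteq N[u]$, select such a $u$, and add to $T(v)$
both $u$ and a vertex $w\in N[v]\setminus N[u]$. Since $v\in T(v)\subseteq N[u]$, we
have $u\in N[v]$, so all examples are positive. The vertex $u$ differs from $v$, and
$w$ prevents it from being selected again. It is adjacent to $v$ and to all previously
selected vertices, since these lay in $T(v)\subseteq N[u]$. So, $v$ and the selected
vertices form a clique, and $|T(v)|\leq 1+2(\omega-1)$.

At the end, $T(v)\subseteq N[u]$ implies $N[v]\subseteq N[u]$. Hence, centers $u$ and
$v$ that $T$ does not distinguish satisfy $N[u]=N[v]$, that is, $u=v$.
\end{proof}

Let $A\subseteq V(G)$, $X:=N(A)$, and $Z:=V(G)\setminus(A\cup X)$, so that no edge
joins $A$ to $Z$. Let $E_A$ be the set of arcs with at least one end in $A$. The
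\emph{label} of a center $v$ is
\[
\lambda(v):=\begin{cases}
(\mathrm{in},\,N(v)\cap X) & \text{if } v\in A,\\
v & \text{if } v\in X,\\
(\mathrm{out},\,N(v)\cap X) & \text{if } v\in Z.
\end{cases}
\]
A \emph{partial solution} on $A$ is a set $S\subseteq E_A$ that gives each center at
most $k$ examples. Its \emph{signature} consists of the number $|S(x)|$ for each center
$x\in X$, together with the set
\[
\{(\lambda(u),\lambda(v))\mid u,v \text{ are distinct centers that $S$ does not distinguish}\}.
\]

\begin{lemma}\label{lem:exchange}
Let $S$ and $S'$ be partial solutions on $A$ with the same signature, and let $R$ be a
set of arcs disjoint from $E_A$. If $S\cup R$ is a solution, then so is $S'\cup R$.
\end{lemma}

\begin{proof}
In $S'\cup R$, centers in $A$ get examples only from $S'$, centers in $Z$ get them only
from $R$, and centers in $X$ get as many as in $S\cup R$. So, no center has more than
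$k$ examples.

The arcs of $S$ have both ends in $A\cup X$. Thus, a center $z\in Z$ has
$S(z)=\emptyset$, and an example used by $S$ lies in $N[z]$ exactly when it lies in
$N(z)\cap X$. This gives (i) below. The arcs of $R$ have both ends in $Z\cup X$, which
gives (ii) in the same way.
\begin{enumerate}
\item[(i)] Whether $S$ distinguishes a pair is unchanged if a center in $Z$ is replaced
by one with the same label.
\item[(ii)] Whether $R$ distinguishes a pair is unchanged if a center in $A$ is replaced
by one with the same label.
\end{enumerate}
Suppose that $S'$ does not distinguish the distinct centers $u,v$. As the signatures
agree, $S$ fails to distinguish some distinct centers $u^*,v^*$ with
$\lambda(u^*)=\lambda(u)$ and $\lambda(v^*)=\lambda(v)$. By~(i), and since a center in
$X$ is its own label, we may take $u^*=u$ if $u\notin A$, and $v^*=v$ if $v\notin A$.
The centers $u^*,v^*$ remain distinct: either neither was replaced, or exactly one lies
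in $A$, or they are $u,v$. Since $S\cup R$ is a solution, $R$ distinguishes $u^*$ and
$v^*$. By~(ii), $R$ distinguishes $u$ and $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $v$ is the deepest vertex of a clique, then the rest of the clique lies in $N(D_v)$.
So, $\omega\leq b+1$, and by Lemma~\ref{lem:greedy}, we accept if $k\geq 2b+1$. Assume
that $k\leq 2b$.

Call a list $\LL$ of subsets of $E_A$ \emph{sufficient for $A$} if, for every solution
$T$, there is an $S\in\LL$ such that $S\cup(T\setminus E_A)$ is a solution. The list
$\{\emptyset\}$ is sufficient for $\emptyset$. We use three operations on a list $\LL$
that is sufficient for $A$.

\smallskip\noindent\textbf{Trim.}
Discard the members that are not partial solutions, and keep one member of each
remaining signature. By Lemma~\ref{lem:exchange}, the list stays sufficient for $A$.

\smallskip\noindent\textbf{Join.}
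Let $\LL'$ be sufficient for a set $A'$ disjoint from $A\cup N(A)$. Then $E_{A\cup A'}$
is the disjoint union of $E_A$ and $E_{A'}$. Replacing the arcs of a solution first in
$E_A$ and then in $E_{A'}$ shows that $\{S\cup S'\mid S\in\LL,\ S'\in\LL'\}$ is
sufficient for $A\cup A'$.

\smallskip\noindent\textbf{Extend.}
For $v\notin A$, the list
$\{S\cup Q\mid S\in\LL,\ Q\subseteq E_{A\cup\{v\}}\setminus E_A\}$ is sufficient for
$A\cup\{v\}$, since it tries every choice of the new arcs.

\smallskip
Process the vertices from the leaves upward. At $v$, start from $\{\emptyset\}$, join
the lists of the children one at a time, and extend by $v$, trimming after each
operation. The joins are allowed because no edge of $G$ runs between the subtrees of
two siblings, and the result is sufficient for $D_v$. Finally, join the lists of the
roots in the same way. The last list is sufficient for $V(G)$, so it contains a
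solution if one exists, and we test each of its members.

Every set $A$ that occurs at $v$ has $N(A)\subseteq N(D_v)\cup\{v\}$, and a union of
whole trees has $N(A)=\emptyset$. Hence, there are at most $b+1+2^{b+2}$ labels, and a
trimmed list has at most
\[
M:=(2b+1)^{b+1}\cdot 2^{(b+1+2^{b+2})^2}=2^{2^{\OO(b)}}
\]
members. Extending by $v$ involves at most $2b+1$ new arcs, namely $(v,v)$ and those
between $v$ and $N(D_v)$. So, each of the $\OO(n)$ operations produces at most
$\max\{M^2,2^{2b+1}M\}$ sets. The signature of each set is computed in polynomial time
from its definition, and the running time follows.

If no decomposition is given, use a depth-first search forest of $G$. It is a treedepth
decomposition whose root-to-leaf paths are paths in $G$. Its height, and hence its
width, is less than $2^{\td(G)}$ by the standard bound on the number of vertices of a
path. (In an optimal decomposition, one vertex of a path is an ancestor of all the
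others. Deleting it leaves at most two paths that lie strictly deeper, so by induction
the path has at most $2^{\td(G)}-1$ vertices.)
\end{proof}

This completes the proof of the main theorem. A different forest gives the result for
treewidth.

\begin{corollary}\label{cor:tw}
One can solve \probplus\ in $2^{2^{\OO(\tw(G))}}\cdot n^{\OO(1)}$ time.
\end{corollary}

\begin{proof}
A tree decomposition of width at most $2\tw(G)+1$ can be computed in
$2^{\OO(\tw(G))}\cdot n$ time~\cite{Kor21}. It can be made nice, with an empty root
bag, in polynomial time and without increasing its width~\cite[Lemma~7.4]{CFK15}. Each
vertex $v$ is then forgotten at exactly one node $t_v$. Make $u$ an ancestor of $v$
whenever $t_u$ is an ancestor of $t_v$. The ends of an edge share a bag, and both are
forgotten on the way from that bag to the root, so this defines a treedepth
decomposition. A vertex of $N(D_v)$ occurs in a bag below $t_v$ and is not forgotten at
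or below $t_v$, so it lies in the bag of $t_v$. Now apply Theorem~\ref{thm:main} with
$b\leq 2\tw(G)+2$.
\end{proof}

\section{A Fixed-Parameter Algorithm for Arbitrary Examples}\label{sec:neg}

A negative example may lie on the far side of a separator, so the preceding algorithm
does not apply to \prob. Lemma~\ref{lem:greedy} nevertheless leads to a short pruning
argument. Since treedepth exceeds the vertex cover number by at most one, the next
theorem contains~\cite[Theorem~7]{BKM26}.

\begin{theorem}\label{thm:neg}
The problem \prob\ is \FPT\ with respect to $\td(G)$.
\end{theorem}

In this section, any vertex may be an example of any center, and solutions are
otherwise defined as before. The centers of an induced subgraph are the centers of $G$
that it contains. Fix a depth-first search forest of $G$, of height $d<2^{\td(G)}$. As
$\omega\leq d$, Lemma~\ref{lem:greedy} lets us assume that $k<2d$. Set
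$\ell:=kd+(2k+1)2^d+1$.

Let $X\subseteq V(G)$ with $|X|\leq d$. Pairwise disjoint sets
$A_0,\ldots,A_\ell\subseteq V(G)\setminus X$ are \emph{copies over $X$} if
$N(A_i)\subseteq X$ for all $i$, and any two of them are swapped by an automorphism of
$G$ that preserves the set of centers and fixes all vertices outside these two sets.

\begin{rrule}\label{rr}
If $A_0,\ldots,A_\ell$ are copies over $X$, then delete $A_0$.
\end{rrule}

\begin{lemma}\label{lem:safe}
In the setting of Reduction Rule~\ref{rr}, $G$ has a solution if and only if $G-A_0$
has one.
\end{lemma}

\begin{proof}
Let $T$ be a solution for either graph. We claim that, for some $1\leq i\leq\ell$,
\begin{enumerate}
\item[(a)] no center in $X$ has an example in $A_i$, and
\item[(b)] every center $u\in A_i$ has an example in $N[u]\cap A_i$.
\end{enumerate}
At most $kd$ copies violate (a). Suppose that more than $(2k+1)2^d$ violate (b). Then
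we can choose $2k+2$ violating centers that lie in distinct copies and have the same
neighbors in $X$. For two of them, $u\in A_p$ and $v\in A_q$, we have
$N[u]\triangle N[v]=(N[u]\cap A_p)\cup(N[v]\cap A_q)$, so an example of $u$ can
distinguish them only if it lies in $A_q$. Thus, each example of each chosen center
accounts for at most one pair. This covers at most $k(2k+2)<\binom{2k+2}{2}$ pairs, a
contradiction. The claim follows from the choice of $\ell$. Fix such an $i$.

First, let $T$ be a solution for $G$. By symmetry, it suffices to find one for $G-A_i$.
For each center $v\notin A_i$, replace each example $w\in T(v)\cap A_i$ by its image
$w'$ in another copy that does not contain $v$. By~(a), $v\notin X$ whenever this
happens, so $w,w'\notin N[v]$. If $w$ distinguished $v$ from a center $u\notin A_i$,
then $w\in N[u]$. Hence, $u\in X$ and $w'\in N[u]$, and the pair is still distinguished.

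Now, let $T$ be a solution for $G-A_0$, and let $\sigma$ swap $A_i$ and $A_0$. Set
$T(\sigma(u)):=\sigma(T(u))$ for each center $u\in A_i$. By~(a), this identity also
holds for the centers $u\in X$. So, the pairs of centers within $X\cup A_0$ are
distinguished, being images under $\sigma$ of pairs within $X\cup A_i$. By~(b), each
center in $A_0$ has a positive example in $A_0$, which distinguishes it from all
centers outside $X\cup A_0$. All other pairs avoid $A_0$ and were already distinguished.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Place an auxiliary root above the forest, and process the levels from the bottom. At a
node $v$, let $X$ consist of the vertices of $G$ on the path from $v$ to the root, and
suppose that the subtree of each child has at most $s$ remaining vertices. Number the
vertices of each such subtree arbitrarily, and record their adjacencies to each other
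and to $X$, and which of them are centers. There are at most $s\cdot 2^{s(s+d+1)}$
possible records, and any $\ell+1$ subtrees with the same record are copies over $X$.
Apply Reduction Rule~\ref{rr} until each record occurs at most $\ell$ times. The
subtree of $v$ then has at most $1+\ell s^2\cdot 2^{s(s+d+1)}$ vertices. Iterating this
bound $d$ times from $s=1$ bounds the size of the final graph by a computable function
of $d$. The pruning takes polynomial time and, by Lemma~\ref{lem:safe}, preserves the
answer, which we then find by exhaustive search.
\end{proof}

\section{Conclusion}

The tractability of \probplus\ follows from two facts: the clique number bounds the
dimension, and only a bounded signature of a partial solution matters across a small
separator. In particular, unless $\FPT=\Wone$, closed neighborhoods differ from
arbitrary balls in their complexity with respect to treewidth. We leave open whether
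the double-exponential dependence in Corollary~\ref{cor:tw} is necessary, as it is for
\textsc{Locating-Dominating Set} under the Exponential Time Hypothesis~\cite{CFMT24},
and whether Theorem~\ref{thm:neg} extends to treewidth.

\end{document}
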